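# Topological Minimax Theorems: When Connectedness Yields Convex Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax theorem of Tuy (1974) assumes the existence of certain paths, while that of König (1992) assumes only that certain level sets are connected. We ask whether the paths can be recovered from connectedness. In general they cannot, even for continuous functions on compact spaces. Consider, however, a convex cone of continuous functions on a compact metrizable space which separates points, contains the constants and is closed under finite maxima. We show that all its members have connected sublevel sets if and only if any two points are joined by a path along which all members are first nonincreasing, then convex, then nondecreasing. The main step is that a convexlike family of continuous functions on such a space is simultaneously convex along some curve, possibly discontinuous, between any two points. This step is equivalent to Brouwer's theorem, and both results fail for lower semi-continuous functions. Applications are given to Lagrangians and to straight geodesics in proper metric spaces.

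*Mathematics Subject Classification.* 49J35, 54D05, 52A01.

*Key words.* Topological minimax theorems, connected level sets, convexlike functions, convex paths, straight geodesics.

## 1. Introduction

Let $C,D$ be Hausdorff spaces and $F(x,y)$ a real function on $C\times D$. The topological approach to the equality
$$\inf_{x\in C}\sup_{y\in D}F(x,y)=\sup_{y\in D}\inf_{x\in C}F(x,y),$$
initiated by Wu [14], rests on two hypotheses at levels $\alpha$ just above the right-hand side $\eta$. Throughout, the empty set counts as connected. The first hypothesis is

(H) for every nonempty finite $H\subset D$ the set $\{x\in C\mid F(x,y)\le\alpha\ \forall y\in H\}$ is connected.

The second comes in two forms, due respectively to Tuy [12] and König [8]:

(T) any $a,b\in D$ are joined by a continuous $u:[0,1]\to D$ such that $\{t\mid F(x,u(t))>\alpha\}$ is an interval for every $x\in C$;

(K) for every nonempty $K\subset C$ the set $\{y\in D\mid F(x,y)>\alpha\ \forall x\in K\}$ is connected.

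Geraghty and Lin [4] call $D$ *submaximum* if one path $u$ serves for all levels, that is, makes every $F(x,u(\cdot))$ quasiconcave.

In his survey [13], Tuy notes that (T) implies (K). He then looks for functions satisfying (H) and (K) outside the quasiconvex-quasiconcave class, proposes monotonic functions, and remarks that convex functions and increasing functions both form convex cones stable under an envelope operation. For both cones, connectedness is checked by exhibiting a path: a segment in one case, a broken line through $a\wedge b$ in the other. This suggests a converse question, which we have not found in the literature. *Does connectedness force such paths to exist, and if so, what do they look like?*

We show that (K) alone does not force them (Theorem 2.1). The situation changes for a point-separating cone of continuous functions on a compact metrizable space, containing the constants and closed under maxima. There the paths always exist, and they can be assembled from monotone and convex pieces, the two kinds occurring in Tuy's examples (Theorem 4.1). If, moreover, for all $y\ne z$ some member is smaller at $y$ than at $z$, then the cone has no non-global local minimizers exactly when any two points are joined by a path along which all members are convex (Corollary 4.4).

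The link between connectedness and paths is the convexlike condition of Fan [3], in the midpoint form of König [7]. Deducing it from connectedness is a routine use of a topological minimax argument, in the spirit of Ricceri [10]. The new point is the passage from midpoints to whole curves (Theorem 3.1).

The closest results known to us belong to metric geometry. Descombes and Lang [2] showed that a proper metric space with a conical bicombing has geodesics along which all distance functions are convex, and Basso [1] showed that these can be chosen consistently. From [2] we borrow the idea of passing through discretely convex curves. That construction relies on a contraction, whereas we are not even given a continuous choice of midpoints. A first-order relative of our result is the theorem of Martínez-Legaz [9] that finitely many differentiable functions are invex with a common kernel when all their nonnegative combinations are invex.

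Section 2 contains the counterexample, and Sections 3 and 4 the main theorems. Section 5 applies them to functions affine in $x$ and to metric spaces. Section 6 examines the roles of Brouwer's theorem and of continuity.

## 2. König's condition does not imply Tuy's

**Theorem 2.1.** *There exist a cube $C$, a finite graph $D$ and a continuous function $F$ on $C\times D$ with $\eta=0$ such that* (H) *and* (K) *hold for every real $\alpha$, while* (T) *fails for every $\alpha\in[0,1)$.*

*Proof.* Let $D$ be the graph on the vertices $a,b,p,q,r,s$ formed by the four arcs
$$M_1=apq,\qquad M_2=ars,\qquad M_3=bsp,\qquad M_4=bqr.$$
Give each edge length one, and let $d$ be the path metric. Any two of the arcs share exactly one vertex.

The sets $N_j=\{y\mid d(y,M_j)<1/2\}$ contain no cycle. Two of them meet in the open ball of radius $1/2$ about the common vertex of the two arcs, and no three of them meet. In a tree, intersections of connected sets are connected. Consequently:

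$(*)$ any intersection of connected sets, each contained in some $N_j$, is connected.

Let $J_1,\dots,J_n$ consist of the four arcs and of the single points, vertices included, which divide each edge into six equal parts. Put
$$f_i=\min\{3d(\cdot,J_i),1\},\qquad C=[0,2]^n,\qquad F(x,y)=\max\Big\{0,\ \min_i\big(x_i-f_i(y)\big)\Big\}.$$
Since $F\ge0=F(0,\cdot)$, we have $\eta=0$, and (H), (K) are trivial for $\alpha<0$.

Let $\alpha\ge0$. As $F$ is nondecreasing in $x$, the sets in (H) are star-shaped about the origin. The inequality $F(x,y)>\alpha$ means that $f_i(y)<x_i-\alpha$ for all $i$. Each set $\{f_i<c\}$ is either $D$ or a connected subset of some $N_j$, so (K) follows from $(*)$.

Suppose that $u$ joins $a$ to $b$ as in (T), with $0\le\alpha<1$. Take $x_i=\alpha+c$, where $0<c\le1$, and let the other coordinates be $2$. This shows that $\{t\mid f_i(u(t))<c\}$ is an interval. Letting $c\to0$, we find that every $u^{-1}(M_j)$ is an interval.

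The path must pass through $p$ or $r$. By the symmetry $p\leftrightarrow r$, $q\leftrightarrow s$, we may assume $u(t_0)=p$. Since $p,b\in M_3$, the path stays in $M_3$ after $t_0$, so $u(t_1)=s$ for some $t_1>t_0$. Since $a,s\in M_2$, it stays in $M_2$ until $t_1$. But $p\notin M_2$, a contradiction. ■

## 3. Convexlike families and convex paths

In Sections 3 and 4, $D$ is a nonempty compact metrizable space and $\mathcal F$ is a nonempty family of continuous real functions on $D$. In the minimax setting these are the functions $-F(x,\cdot)$. We write $\|f\|$ for the supremum norm.

Write $y\preceq z$ if $f(y)\le f(z)$ for all $f\in\mathcal F$, and put $L(z)=\{y\mid y\preceq z\}$. This is a closed preorder, and it is an order when $\mathcal F$ separates points. A point $z$ is *minimal* if $L(z)=\{z\}$. If all points are minimal, we say that $\mathcal F$ *strongly separates points*.

The family is *convexlike* if for all $a,b\in D$ there is $c\in D$ with
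$$2f(c)\le f(a)+f(b)\qquad\forall f\in\mathcal F.$$
A map $u:[0,1]\to D$ is called *convex* (*quasiconvex*, *nonincreasing*, *nondecreasing*) if every $f\circ u$, $f\in\mathcal F$, has that property. A *path* is a continuous map $[0,1]\to D$.

**Theorem 3.1.** *The family $\mathcal F$ is convexlike if and only if for all $a,b\in D$ there is a convex map $u$ with $u(0)=a$, $u(1)=b$. If $\mathcal F$ separates points, such a map is continuous on $(0,1)$, and it is a path when $a$ and $b$ are minimal.*

Repeated insertion of midpoints does not prove this, because a point chosen at one stage need not be a midpoint of its later neighbours. All points have to be chosen at once.

**Lemma 3.2.** *Let $\mathcal F$ be convexlike, $f_1,\dots,f_k\in\mathcal F$, $a,b\in D$ and $N\ge2$. There exist $y_0=a,y_1,\dots,y_N=b$ in $D$ such that*
$$2f_i(y_j)\le f_i(y_{j-1})+f_i(y_{j+1})\qquad(1\le i\le k,\ 0<j<N).\tag{1}$$

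*Proof.* Let $\Phi=(f_1,\dots,f_k)$ and $P=\Phi(D)$. The set $S=P+\mathbb R^k_+$ is closed and midpoint convex, hence convex. It therefore contains the compact set $Q=\operatorname{conv}P$.

Fix $\varepsilon>0$. For $z\in Q$ consider
$$E_z(w)=\sum_{i=1}^k\exp\frac{w_i-z_i}{\varepsilon}.$$
This function is strictly increasing in each coordinate, so its minimum over $S$ is attained, and only at points of $P$. It is strictly convex, so the minimizer $\pi(z)$ is unique. Uniqueness and the compactness of $P$ make $\pi:Q\to P$ continuous. From $E_z(\pi(z))\le E_z(z)=k$ we get
$$\pi(z)_i\le z_i+\varepsilon\log k\qquad(1\le i\le k).$$

Put $w^0=\Phi(a)$ and $w^N=\Phi(b)$. By Brouwer's theorem the map
$$(w^j)_{0<j<N}\ \longmapsto\ \Big(\pi\big(\tfrac12(w^{j-1}+w^{j+1})\big)\Big)_{0<j<N}$$
of $Q^{N-1}$ into itself has a fixed point. Its components lie in $P$, say $w^j=\Phi(y_j)$. These points satisfy (1) up to the error $2\varepsilon\log k$. Let $\varepsilon\to0$ and use the compactness of $D^{N-1}$. ■

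*Proof of Theorem 3.1.* If a convex map exists, $c=u(1/2)$ is the required midpoint.

Conversely, let $\mathcal F$ be convexlike, and let $\mathbb D$ be the set of dyadic rationals in $[0,1]$. For $f\in\mathcal F$ and $n\ge1$, consider the maps $u:\mathbb D\to D$ from $a$ to $b$ for which $j\mapsto f(u(j2^{-n}))$ is a convex sequence. They form a closed subset of the compact space $D^{\mathbb D}$. By Lemma 3.2 these subsets have the finite intersection property. So there is $u:\mathbb D\to D$ making every $f\circ u$ convex on $\mathbb D$.

Each $f\circ u$ is then locally Lipschitz on $\mathbb D\cap(0,1)$, and extends to a convex function $g_f$ on $[0,1]$. For $t\notin\mathbb D$, let $u(t)$ be a cluster point of $u(s)$ as $s\to t$ in $\mathbb D$. Then $f\circ u=g_f$ for every $f$.

If $\mathcal F$ separates points, it embeds the compact space $D$ in $\mathbb R^{\mathcal F}$. A bounded convex function on $[0,1]$ is continuous on $(0,1)$, and has limits at the endpoints not exceeding its values there. Hence $u$ is continuous on $(0,1)$ and has limits $u(0+)\preceq a$, $u(1-)\preceq b$. These equal $a,b$ when $a,b$ are minimal. ■

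**Remark 3.3.** The theorem does not extend from segments to triangles. Let $D$ be a tripod with unit legs, centre $o$ and tips $e_1,e_2,e_3$. The functions $f_i=d(\cdot,e_i)$ form a convexlike family. Suppose that $u$ maps a triangle into $D$, sends its vertices to the tips and makes each $f_i\circ u$ convex. Then $u=o$ at the midpoints of the sides, hence on their convex hull. So $f_1\circ u=1$ on an open set, and convexity gives $f_1\circ u\ge1$ everywhere. This is false at a vertex.

## 4. Cones with connected level sets

Let $\widehat{\mathcal F}$ be the smallest convex cone which contains $\mathcal F$ and the constants and is closed under finite maxima. Its members are the finite maxima of functions $c+\sum\lambda_if_i$ with $\lambda_i\ge0$, $f_i\in\mathcal F$. Replacing $\mathcal F$ by $\widehat{\mathcal F}$ does not affect the order, convexlikeness, or the convexity or monotonicity of a map.

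A *three-stage path* is a nonincreasing path, followed by a convex path, followed by a nondecreasing path. Any stage may be constant.

**Theorem 4.1.** *Assume that $\mathcal F$ separates points. The following are equivalent:*

(a) *every $h\in\widehat{\mathcal F}$ has connected sublevel sets $\{h\le\alpha\}$;*

(b) *$\mathcal F$ is convexlike and every set $L(z)$ is connected;*

(c) *any two points of $D$ are joined by a three-stage path;*

(d) *any two points of $D$ are joined by a path along which every $h\in\widehat{\mathcal F}$ is quasiconvex.*

The proof rests on two lemmas. The first is the classical argument of Wu and Tuy, included for completeness.

**Lemma 4.2.** *Let $\mathcal G$ be a convex set of continuous functions on $D$. Suppose that the sets $Z(g)=\{g\le0\}$, $g\in\mathcal G$, are nonempty and that their finite intersections are connected. Then they have a common point.*

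*Proof.* Suppose that any $k$ of the sets meet, and take $g_0,g_1,h_1,\dots,h_{k-1}\in\mathcal G$. For $t\in[0,1]$ the set
$$Z_t=Z\big((1-t)g_0+tg_1\big)\cap Z(h_1)\cap\dots\cap Z(h_{k-1})$$
is nonempty, connected and contained in $Z_0\cup Z_1$. If $Z_0\cap Z_1=\emptyset$, each $Z_t$ meets exactly one of $Z_0,Z_1$. The sets $\{t\mid Z_t\cap Z_i\ne\emptyset\}$, $i=0,1$, are nonempty and closed by compactness, and they would partition $[0,1]$. Hence any $k+1$ of the sets meet. Induction and compactness complete the proof. ■

Choose a sequence $(f_n)$ uniformly dense in $\mathcal F$, and put
$$\rho=\sum_n2^{-n}\frac{f_n}{1+\|f_n\|}.$$
This function is continuous. When $\mathcal F$ separates points, $\rho(y)<\rho(z)$ whenever $y\preceq z$ and $y\ne z$.

The second lemma uses the method of fine chains familiar from Koch's arc theorem [6].

**Lemma 4.3.** *If $\mathcal F$ separates points and satisfies* (b)*, then it satisfies* (c)*.*

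*Proof.* Fix $a,b\in D$.

*Step 1: descent to minimal points.* For each $k\ge1$ we construct a finite chain $a=y_0\succeq y_1\succeq\dots\succeq y_m=a_k$ such that $a_k$ is minimal and $\rho$ drops by at most $1/k$ at each step.

Given $y_j$, the set $\rho(L(y_j))$ is a compact interval with right endpoint $\rho(y_j)$. If its length exceeds $1/k$, choose $y_{j+1}\in L(y_j)$ with $\rho(y_{j+1})=\rho(y_j)-1/k$. Otherwise let $y_{j+1}$ minimize $\rho$ on $L(y_j)$; this point is minimal, and we stop. The process ends because $\rho$ is bounded. Construct in the same way a chain from $b$ to a minimal point $b_k$.

*Step 2: the convex stage.* By Theorem 3.1 there is a convex path $u_k$ from $a_k$ to $b_k$. Pass to a subsequence along which $u_k(t)$ converges for every rational $t$. For fixed $f$ the functions $f\circ u_k$ are convex and uniformly bounded, hence equi-Lipschitz on compact subintervals of $(0,1)$. Since $\mathcal F$ separates points, $u_k(t)$ converges to a point $u(t)$ for every $t\in(0,1)$.

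Every $f\circ u$ is bounded and convex on $(0,1)$. So $u$ extends to a convex path from $a'=u(0+)$ to $b'=u(1-)$.

*Step 3: the monotone stages.* Choose $t_k\to0$ so slowly that $u_k(t_k)\to a'$. For $0\le s\le t\le t_k<1$, convexity on $[s,1]$ gives
$$f(u_k(t))\le f(u_k(s))+\frac{t-s}{1-s}\,2\|f\|\le f(u_k(s))+2t_k\|f\|.$$
Let $\Gamma_k$ consist of the chain from $a$ to $a_k$, followed by $u_k([0,t_k])$. Whenever $y$ comes after $z$ in this enumeration of $\Gamma_k$, we have
$$f(y)\le f(z)+2t_k\|f\|\qquad\forall f\in\mathcal F.\tag{2}$$
Moreover, every number between $\rho(u_k(t_k))$ and $\rho(a)$ lies within $1/k$ of $\rho(\Gamma_k)$.

Along a subsequence, $\Gamma_k$ converges in the Hausdorff metric to a compact set $\Gamma$. By (2), $\Gamma$ is totally ordered by $\preceq$, with greatest element $a$ and least element $a'$. By the preceding sentence on $\rho(\Gamma_k)$, we have $\rho(\Gamma)=[\rho(a'),\rho(a)]$. Thus $\rho$ is an order-preserving homeomorphism of $\Gamma$ onto this interval. Its inverse yields a nonincreasing path from $a$ to $a'$.

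The same argument at $t=1$ yields a nonincreasing path from $b$ to $b'$. Traversed backwards, it is the third stage. ■

*Proof of Theorem 4.1.* Assume (a). The set $L(z)$ is the intersection of the downward directed family of compact connected sets $\{\max_{i\le k}(f_i-f_i(z))\le0\}$, where $f_1,\dots,f_k\in\mathcal F$. So it is connected.

Given $a,b$, let $\mathcal G$ be the convex hull of the functions $f-\frac12(f(a)+f(b))$, $f\in\mathcal F$. Each $g\in\mathcal G$ satisfies $g(a)+g(b)=0$, so $Z(g)\ne\emptyset$. Finite intersections of the sets $Z(g)$ are connected by (a). Lemma 4.2 now gives the midpoint $c$, and (b) follows.

Lemma 4.3 gives (b) ⇒ (c). A function which is nonincreasing, then convex, then nondecreasing, and continuous throughout, is quasiconvex; so (c) ⇒ (d). Finally, (d) makes all sublevel sets path connected. ■

The next consequence concerns the requirement that local minimizers be global, which appears as condition (T2c) in [13].

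**Corollary 4.4.** *Assume that $\mathcal F$ separates points. If every local minimizer of every $h\in\widehat{\mathcal F}$ is global, then* (a)–(d) *hold. If $\mathcal F$ strongly separates points, the following are equivalent:*

(i) *every local minimizer of every $h\in\widehat{\mathcal F}$ is global;*

(ii) *every $h\in\widehat{\mathcal F}$ has connected sublevel sets;*

(iii) *$\mathcal F$ is convexlike;*

(iv) *any two points of $D$ are joined by a convex path.*

*Proof.* Suppose that $\{h\le\alpha\}$ is the disjoint union of nonempty compact sets $A,B$. Let $a$ minimize $\rho$ on $A\cup B$, say $a\in A$. No $y\in B$ satisfies $y\preceq a$. By compactness, some finite maximum $g=\max_i(f_i-f_i(a))$ is positive on $B$, and $g(a)=0$.

Choose an open set $V\supset B$ with $\overline V\cap A=\emptyset$ and $g>0$ on $\overline V$. On the compact set $\overline V\setminus V$ we have $h>\alpha$. For small $\varepsilon>0$ the function $\max\{h,\alpha\}+\varepsilon g$ therefore attains its minimum over $\overline V$ at a point of $V$. Its value there exceeds $\alpha$, which is its value at $a$. This local minimizer is not global.

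This proves the first assertion and (i) ⇒ (ii). Theorem 4.1 gives (ii) ⇒ (iii), and Theorem 3.1 gives (iii) ⇒ (iv). Along a convex path from $y$ to a point where $h$ is smaller, $h<h(y)$ for all $t>0$. Hence (iv) ⇒ (i). ■

**Remark 4.5.** Neither operation defining $\widehat{\mathcal F}$ can be omitted, even under strong separation.

- *Sums.* The functions $f_i$ of Section 2 strongly separate points, since a point is determined by upper bounds on its distances to the two adjacent division points, when these bounds add up to $1/6$. By $(*)$, all finite maxima of functions $f_i+c_i$ have connected sublevel sets. Yet no quasiconvex path joins $a$ to $b$.
- *Maxima.* The affine functions on a circle in the plane form a cone with connected sublevel sets, but every nonconstant path fails to be quasiconvex.

Nor can the monotone stages be dropped from (c). For the continuous nondecreasing functions on $[0,1]$, no path $u$ from $1$ to $0$ is convex, since $\min\{u,1/2\}$ is not a convex function.

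## 5. Lagrangians and straight geodesics

For functions affine in $x$, the three conditions of the Introduction coincide once they are required to survive affine perturbations. In the Lagrangian of a constrained problem, such perturbations amount to changing the right-hand sides of the constraints and the level.

**Theorem 5.1.** *Let $C$ be a nonempty convex set and $D$ a compact metrizable space. Let $F$ be affine in $x$ and continuous in $y$, with $F(\cdot,y)\ne F(\cdot,z)$ for $y\ne z$. The following are equivalent:*

(i) *for every affine $\varphi:C\to\mathbb R$, the function $F(x,y)+\varphi(x)$ satisfies* (K) *at level $0$;*

(ii) *for every affine $\varphi:C\to\mathbb R$, it satisfies* (T) *at level $0$;*

(iii) *$D$ is submaximum for $F$.*

*Proof.* The implications (iii) ⇒ (ii) ⇒ (i) are immediate. Assume (i), and let $\mathcal F=\{-F(x,\cdot)\mid x\in C\}$.

For affine $\varphi$ and nonempty finite $K\subset C$, the set
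$$\{y\mid F(x,y)+\varphi(x)\ge0\ \ \forall x\in K\}\tag{3}$$
is the decreasing intersection, over $\varepsilon>0$, of the closures of the connected sets $\{y\mid F(x,y)+\varphi(x)+\varepsilon>0\ \forall x\in K\}$. Hence it is connected.

Taking $\varphi=-F(\cdot,z)$ and intersecting the sets (3) over all $K$, we see that $L(z)$ is connected. Next take $\varphi=-\frac12(F(\cdot,a)+F(\cdot,b))$. The functions $-F(x,\cdot)-\varphi(x)$ form a convex set to which Lemma 4.2 applies, so $\mathcal F$ is convexlike. Thus condition (b) of Theorem 4.1 holds, and (d) gives (iii). ■

**Remark 5.2.** Theorem 3.1 also relates the algebraic and the topological minimax theories. Let $D$ be compact metrizable, and let $F$ be continuous and concavelike in $y$, with no assumption on its dependence on $x$. Then any two points of $D$ are joined by a map $u$ making every $F(x,u(\cdot))$ concave, hence lower semi-continuous. So Fan's condition implies, at every level, condition $(\mathrm T^\flat)$ of [13, Theorem 5.4], the variant of (T) in which only these compositions need be semi-continuous.

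A curve in a metric space $M$ is *straight* [2] if every distance function $d(\cdot,p)$ is convex along it. Straight curves are constant speed geodesics [2, Section 3].

**Corollary 5.3.** *For a proper metric space $M$ the following are equivalent:*

(i) *any two points are joined by a straight geodesic;*

(ii) *for all $a,b\in M$ there is $c\in M$ with $2d(c,p)\le d(a,p)+d(b,p)$ for all $p\in M$;*

(iii) *every finite intersection of sets $\{y\mid\sum_{i=1}^k\lambda_id(y,p_i)\le r\}$, with $\lambda_i>0$, is connected.*

*Proof.* Clearly (i) implies (ii) and (iii). Conversely, let $D$ be a closed ball containing two given points. The restrictions of the functions $d(\cdot,p)$, $p\in M$, strongly separate the points of $D$. Under (ii) they are convexlike on $D$, since $c\in D$ whenever $a,b\in D$. Under (iii) they satisfy condition (ii) of Corollary 4.4. In both cases that corollary gives a straight curve. ■

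Condition (ii) is the midpoint form of Takahashi's convexity [11]. It compares a pair of points only with constant curves, whereas the conical bicombings of [1, 2] compare any two selected geodesics. Those papers obtain additional properties of the geodesics from their stronger hypothesis. Corollary 5.3 gives the exact condition for existence.

## 6. Brouwer's theorem and semi-continuity

As stressed in [13], Tuy's minimax theorem requires no fixed point theorem and only semi-continuity. The construction of the paths differs in both respects. Below, the terminology of Section 3 is also used for lower semi-continuous (lsc) functions.

**Proposition 6.1.** *Let $B$ be a nonempty bounded closed convex subset of $\ell_2$, and let $\psi:B\to B$ be norm continuous. There exist a compact metrizable space $D$, points $a,b\in D$ and a convex cone $\mathcal F$ of bounded lsc functions on $D$, all continuous if $B$ is finite-dimensional, such that:*

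(i) *$\mathcal F$ is convexlike, and its continuous members strongly separate points;*

(ii) *a convex map from $a$ to $b$ exists if and only if $\psi$ has a fixed point, and the same holds for a quasiconvex path.*

*Proof.* Let $W$ be the disjoint union of four layers $B_0=\{a\}$, $B_1$, $B_2$, $B_3=\{b\}$, where $B_1,B_2$ are copies of $B$ with the weak topology. Let $\tau=j$ on $B_j$. Define $D$ as the set of measures
$$(1-s)\delta_p+s\delta_q,\qquad p\in B_j,\quad q\in B_{j+1},\quad 0\le s\le1,\quad j=0,1,2.$$
It is compact and metrizable in the weak* topology. We identify points of $W$ with their Dirac measures.

Let $\mathcal F$ consist of the functions $f$ on $W$ whose restrictions $f_1,f_2$ to $B_1,B_2$ are convex and Lipschitz in norm, and which satisfy
$$2f_1(\psi(q))\le f(a)+f_2(q),\qquad 2f_2(p)\le f_1(p)+f(b)\qquad\forall p,q\in B.\tag{4}$$
We extend them to measures by integration. They are bounded and lsc, and continuous if $B$ is finite-dimensional.

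The cone $\mathcal F$ contains $\pm\tau$. The function $\tau^2$ on $W$ satisfies (4) with slack $2$. So any $f$ with convex Lipschitz restrictions belongs to $\mathcal F$ after adding a large multiple of $\tau^2$.

*Strong separation.* Suppose $f(y)\le f(z)$ for all continuous $f\in\mathcal F$. Then $\tau(y)=\tau(z)$, so $y$ and $z$ give the same mass to each layer, and the same integral to $\tau^2$. They therefore agree on all functions that are continuous and affine on each layer. Hence $y=z$.

*Convexlikeness.* Put $m_f=2f(a)+f(b)$. By (4), $4f_1(\psi(p))\le m_f+f_1(p)$ for all $p$. Iterating, we get $\limsup_n3f_1(\psi^n(p))\le m_f$. A weak cluster point $p^*$ of one orbit thus satisfies
$$3f_1(p^*)\le2f(a)+f(b)\qquad\forall f\in\mathcal F.\tag{5}$$

Let $\mu$ be the average of two elements of $D$. The probability measures $\nu$ on $W$ with $\int f\,d\nu\le\int f\,d\mu$ for all $f\in\mathcal F$ form a nonempty compact set. Choose one minimizing $\int\tau^2\,d\nu$. By Jensen's inequality, we may replace its restriction to each layer by a point mass at the barycentre.

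Suppose that $\nu$ charged two nonadjacent layers. For small $\varepsilon>0$ we could then make one of the replacements
$$\varepsilon(\delta_a+\delta_q)\to2\varepsilon\delta_{\psi(q)},\qquad \varepsilon(\delta_p+\delta_b)\to2\varepsilon\delta_p,\qquad \varepsilon(2\delta_a+\delta_b)\to3\varepsilon\delta_{p^*},$$
with the new mass placed in $B_1$, $B_2$, $B_1$ respectively. By (4) and (5) no integral $\int f\,d\nu$ would increase, while $\int\tau^2\,d\nu$ would decrease. This is impossible, so $\nu\in D$, and (i) is proved.

*Paths and fixed points.* If $\psi(p)=p$, then by (4) the piecewise affine path visiting $a$, $p\in B_1$, $p\in B_2$, $b$ at times $0,\frac13,\frac23,1$ is convex.

Conversely, let $u$ be a convex map or a quasiconvex path from $a$ to $b$. In the first case $\tau\circ u$ is affine, so in both cases it is continuous. There are thus $t_1<t_2$ with $u(t_1)=p\in B_1$ and $u(t_2)=q\in B_2$.

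Given $f\in\mathcal F$, add a multiple of $\tau$ to make its values at $a$ and $q$ equal, and apply quasiconvexity on $[0,t_2]$. Do the same for $p$ and $b$ on $[t_1,1]$. This gives
$$2f_1(p)\le f(a)+f_2(q),\qquad 2f_2(q)\le f_1(p)+f(b)\qquad\forall f\in\mathcal F.\tag{6}$$

First take $f_2=\|\cdot-p\|$, $f_1=2f_2$, $f(b)=0$ and $f(a)$ large. This function belongs to $\mathcal F$, and (6) yields $q=p$ as points of $B$.

Next take $f_1=\|\cdot-\psi(q)\|$, $f(a)=\varepsilon>0$ and $f_2=R\|\cdot-q\|$. Since $\psi$ is bounded and continuous at $q$, the first inequality in (4) holds for large $R$. The second holds for large $f(b)$. Now (6) yields $2\|p-\psi(q)\|\le\varepsilon$. As $\varepsilon$ is arbitrary, $\psi(p)=p$. ■

No fixed point theorem was used in this proof. For finite-dimensional $B$ it therefore derives Brouwer's theorem from Theorem 3.1, so the appeal to Brouwer in Lemma 3.2 is inherent in the result. The infinite-dimensional case gives the following.

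**Corollary 6.2.** *There is a convex cone $\mathcal F$ of bounded lsc functions on a compact metrizable space which strongly separates points, is convexlike and satisfies condition* (a) *of Theorem* 4.1*, while some two points are joined by no convex map and by no quasiconvex path.*

*Proof.* Let $B$ be the unit ball of $\ell_2$, and let
$$\psi(z)=\big(\sqrt{1-\|z\|^2},\,z_1,z_2,\dots\big).$$
This is the classical variant of Kakutani's fixed point free map [5]. In view of Proposition 6.1, only (a) remains to be checked.

A nonempty sublevel set $Z$ of a function in $\widehat{\mathcal F}$ is compact, and it contains the midpoint $c$ of any two of its points. The continuous members of $\mathcal F$ are thus convexlike on $Z$ and strongly separate its points. By Theorem 3.1, $Z$ is path connected. ■
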